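# A SHORT PROOF OF THE ADMISSIBILITY OF THE MAXIMUM RESIDUAL DOWN METHOD

Claude

*Autonomous unpublished manuscript*

The maximum residual down method of Cohen, Sackrowitz and Xu [*Ann. Statist.* **37** (2009) 1518–1544] is a stepwise procedure for testing correlated normal means. Every individual test that it induces is admissible. Earlier proofs compare runs of the procedure at several sample points and then quote a theorem of Matthes and Truax. We give a proof that does neither. A two-case recursion shows that each test rejects exactly where a certain quadratic is nonnegative. The second derivative of the power function then forces any test that is at least as good to agree with it almost surely. The same argument covers unknown variance and one-sided alternatives.

**1. Introduction.** Multiple testing procedures (MTPs) are often applied to correlated data, and correlation can make the familiar stepwise procedures inadmissible [see, e.g., Cohen and Sackrowitz (2008)]. This led Cohen, Sackrowitz and Xu (2009) to introduce the maximum residual down (MRD) method for testing the components of a multivariate normal mean. Their main result, Theorem 3.1 of that paper, is that each two-sided test induced by MRD is admissible. They also indicate extensions to unknown variance and to one-sided alternatives.

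Their proof has three parts. A matrix calculation shows how the residuals change along certain lines in the sample space. A comparison of the runs of the procedure at three points of such a line shows that the acceptance region meets the line in an interval. Finally, a characterization of admissible tests is quoted from Matthes and Truax (1967).

Later work follows the same plan. Cohen and Sackrowitz (2012), Theorems 4.1 and 4.2, give the comparison of runs for procedures based on partitions. Ghosh and Chakrabarti (2015, 2026a) extend admissibility to monotone transformations of the residuals. Their 2026 proof, the closest recent work, uses a shift identity for the residuals, invariance of the rejection path, an argument about the stopping stage and the Matthes–Truax theorem.

Our aim is a simpler proof of the original theorem. It differs from the earlier ones in three ways:

(1) No characterization of admissible tests and no complete class theorem is used. Admissibility follows from the single identity (3.4). The only result we quote is the uniqueness theorem for Laplace transforms.

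(2) No two runs of the procedure are compared. The acceptance interval is read off from one step of the definition.

(3) No calculation with partitioned matrices is needed. It is enough that a residual is uncorrelated with its regressors.

The whole proof, including the part that earlier proofs leave to a citation, takes about a page.

Several ingredients are known. The choice of coordinates, the interval property and the fact that competing residuals stay fixed along the relevant lines are due to Cohen, Sackrowitz and Xu (2009) [see also Ghosh and Chakrabarti (2026b) for the residuals in terms of precision matrices]. The two conditional moment identities in Lemma 3.1 are standard in the theory of unbiased tests [see Lehmann and Romano (2005), Section 4.4], and such identities also underlie the Matthes–Truax theorem. Pairing a quadratic with the second derivative of the power is the idea behind the locally best unbiased tests of Neyman and Pearson (1936).

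Section 2 defines the procedure. Section 3 gives the theorem and its extensions, and Section 4 contains some remarks. The two lemmas are proved in the Appendix.

**2. MRD method.** Let $\mathbf X=(X_1,\dots,X_M)'$ be normal with unknown mean $\boldsymbol\mu$ and covariance matrix $\sigma^2\Sigma$, where $\Sigma$ is any known positive definite matrix. Until the end of the proof of Theorem 3.1, $\sigma^2$ is known and is scaled to be 1. The subscript 0, as in $P_0$ and $E_0$, refers to $\boldsymbol\mu=\mathbf 0$, $\sigma^2=1$. The two-sided problems are

$$H_i:\mu_i=0\quad\text{vs.}\quad K_i:\mu_i\ne0,\qquad i=1,\dots,M.\tag{2.1}$$

A test is a measurable function of the data with values in $[0,1]$. For testing $H_i$, a test $\psi$ is *as good as* $\phi$ if $E_{\boldsymbol\mu}\psi\le E_{\boldsymbol\mu}\phi$ throughout the null hypothesis and $E_{\boldsymbol\mu}\psi\ge E_{\boldsymbol\mu}\phi$ throughout the alternative. The test $\phi$ is *admissible* if no such $\psi$ gives a strict inequality anywhere. An MTP is admissible if each of its $M$ induced tests is admissible. This is admissibility for the vector of individual testing risks.

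For $j\in A\subseteq\{1,\dots,M\}$, put

$$R_{Aj}=X_j-E_0(X_j\mid X_k,\ k\in A\setminus\{j\}),\qquad U_{Aj}=R_{Aj}/(\operatorname{Var}_0R_{Aj})^{1/2}.$$

These are linear functions of $\mathbf X$. A residual is uncorrelated with its regressors, and therefore

$$\operatorname{Cov}_0(U_{Aj},X_k)=0\quad(k\in A\setminus\{j\}),\qquad \operatorname{Cov}_0(U_{Aj},X_j)=(\operatorname{Var}_0R_{Aj})^{1/2}>0.\tag{2.2}$$

Fix positive constants $C_1,\dots,C_M$. They decrease in the original definition, but we do not need this. MRD begins with $A=\{1,\dots,M\}$ and repeats the following step while $A$ is nonempty.

> Let $C=C_{M-|A|+1}$. If $|U_{Aj}|<C$ for all $j\in A$, accept every $H_j$ with $j\in A$ and stop. Otherwise, take the $j\in A$ that maximizes $|U_{Aj}|$, reject $H_j$ and replace $A$ by $A\setminus\{j\}$.

We break ties in favor of the smallest index. Ties have probability zero, since by (2.2) the linear functions $U_{Aj}\pm U_{Ak}$, $j\neq k$, are not identically zero. After relabeling, it is therefore enough to study the induced test of $H_1$, which we call $\phi$.

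**3. Admissibility of MRD.** The plan is as follows. Lemma 3.1 gives three moment conditions on any test that is as good as $\phi$. Lemma 3.2 describes the acceptance region of $\phi$. Theorem 3.1 combines the two.

Write $\mathbf Y=\Sigma^{-1}\mathbf X$, $\mathbf Z=(Y_2,\dots,Y_M)'$, $\theta=\mu_1$ and $\boldsymbol\eta=(\mu_2,\dots,\mu_M)'$. The density of the data with respect to $P_0$ is

$$\beta(\theta,\boldsymbol\eta)\exp(\theta Y_1+\boldsymbol\eta'\mathbf Z),\qquad\beta(\theta,\boldsymbol\eta)>0.\tag{3.1}$$

In particular, all distributions in the model have the same null sets. We regard tests as functions of $(y_1,\mathbf z)$.

LEMMA 3.1. *Let $\psi$ be as good as $\phi$ for $H_1$ vs. $K_1$, and put $D=\psi-\phi$. Then*

$$E_0(D\mid\mathbf Z)=E_0(DY_1\mid\mathbf Z)=0\quad\text{a.s.},\qquad E_0(DY_1^2)\ge0.\tag{3.2}$$

PROOF. Given in the Appendix. □

LEMMA 3.2. *For each fixed $\mathbf z$, there are real numbers $a\le b$ such that MRD accepts $H_1$ if and only if $a<y_1<b$.*

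PROOF. Given in the Appendix. □

THEOREM 3.1. *MRD is admissible for the problems (2.1). In fact, any test that is as good as an induced test equals it almost surely.*

PROOF. Let $\psi$ be as good as $\phi$, and put $D=\psi-\phi$. Fix $\mathbf z$, take $a,b$ from Lemma 3.2 and let $q=(y_1-a)(y_1-b)$. Where $q<0$, we have $\phi=0$ and so $D\ge0$. Where $q\ge0$, we have $\phi=1$ and so $D\le0$. Thus

$$Dq=-|Dq|.\tag{3.3}$$

Since $q-y_1^2$ is affine in $y_1$, the two equalities in (3.2) give, for almost every $\mathbf z$,

$$E_0(DY_1^2\mid\mathbf Z=\mathbf z)=E_0(Dq\mid\mathbf Z=\mathbf z)=-E_0\bigl(|Dq|\bigm|\mathbf Z=\mathbf z\bigr).\tag{3.4}$$

Each term is an integral against the conditional density of $Y_1$ at the fixed $\mathbf z$, so no regularity of $a,b$ in $\mathbf z$ is required.

The left side of (3.4) is thus nonpositive, while by (3.2) its mean is nonnegative. Hence it vanishes for almost every $\mathbf z$. Because $q$ has at most two zeros, (3.4) now gives $E_0(|D|\mid\mathbf Z)=0$ a.s. Therefore $\psi=\phi$ almost surely. □

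Now suppose that $\sigma^2$ is unknown and that we also observe $s^2$, independent of $\mathbf X$, with $\nu s^2/\sigma^2\sim\chi^2_\nu$. In this case, MRD is defined with $U_{Aj}/T^{1/2}$ in place of $U_{Aj}$, where $T=\nu s^2+\mathbf X'\Sigma^{-1}\mathbf X$. The density with respect to $P_0$ again has the form (3.1), with

$$\mathbf Z=(Y_2,\dots,Y_M,T)',\qquad\theta=\frac{\mu_1}{\sigma^2},\qquad\boldsymbol\eta=\Bigl(\frac{\mu_2}{\sigma^2},\dots,\frac{\mu_M}{\sigma^2},\frac{1-\sigma^{-2}}2\Bigr)'.$$

The parameter $(\theta,\boldsymbol\eta)$ ranges over the open set $\mathbb R^M\times(-\infty,1/2)$. The pair $(Y_1,\mathbf Z)$ determines the data and has a Lebesgue density. The proof of Lemma 3.1 uses only the form (3.1), so it applies unchanged. Fixing $\mathbf Z$ fixes $T$, and the procedure is then that of Section 2 with constants $C_mT^{1/2}$, so Lemma 3.2 applies as well. Hence Theorem 3.1 holds with the same proof.

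Next, let the alternative be $\mu_i>0$ and the null hypothesis be either $\mu_i=0$ or $\mu_i\le0$, with $\sigma^2$ known or unknown. MRD now uses signed residuals. The recursion (A.2) then intersects open left half-lines, so the acceptance set for fixed $\mathbf z$ is $(-\infty,b)$ with $b$ finite. Thus (3.3) holds with $q=y_1-b$.

For either null hypothesis, the function $F$ in (A.1) satisfies $F(0,\boldsymbol\eta)\le0\le F(\theta,\boldsymbol\eta)$ whenever $\theta>0$ and $\mu_2,\dots,\mu_M\ge0$. These values of $\boldsymbol\eta$ include $\mathbf 0$ and a nonempty open set. For each of them, $F=0$ and $\partial F/\partial\theta\ge0$ at $\theta=0$. As in Lemma 3.1, it follows that $E_0(D\mid\mathbf Z)=0$ a.s. and $E_0(DY_1)\ge0$. So (3.4) holds with $Y_1$ in place of $Y_1^2$, and again $D=0$ almost surely. This proves Theorem 3.1 for both one-sided problems.

**4. Interpretations and remarks.** The following observations are not needed for the proof.

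REMARK 4.1. The recursion (A.2) gives the acceptance region explicitly. Run MRD with $X_1$ kept as a regressor, but with its own residual ignored. Let $A_1\supset\dots\supset A_N$ be the sets visited. They depend only on $\mathbf Z$. The actual procedure accepts $H_1$ exactly when

$$|U_{A_m1}|<\max\Bigl\{C_m,\ \max_{j\in A_m\setminus\{1\}}|U_{A_mj}|\Bigr\},\qquad m=1,\dots,N.$$

Threshold prices in deferred-acceptance auctions have a similar structure [see Milgrom and Segal (2020)].

REMARK 4.2. The proof of Theorem 3.1 needs the risk inequalities only in a neighborhood of $\boldsymbol\mu=\mathbf 0$. Hence a test that differs from $\phi$ with positive probability has strictly larger risk at parameter points arbitrarily close to the origin.

REMARK 4.3. The argument also gives the two-sided admissibility theorem of Ghosh and Chakrabarti (2026a). There, each $|U_{Aj}|$ is replaced by a strictly increasing function of itself, which may depend on $j$ and on the earlier rejections. Index (A.2) by the sequence of earlier rejections. Each set being intersected is now a bounded interval or the whole line, and so is the acceptance set. In the first case, (3.3) and (3.4) hold whether or not the endpoints are included. In the second, $D\ge0$ and $E_0(D\mid\mathbf Z=\mathbf z)=0$ already force $D=0$ for almost all $y_1$. The proof then ends as before.

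## APPENDIX

We use the uniqueness theorem for Laplace transforms in the following form. *If $W$ is integrable and $E_0(We^{\boldsymbol\eta'\mathbf Z})$ exists and equals zero for all $\boldsymbol\eta$ in a nonempty open set, then $E_0(W\mid\mathbf Z)=0$ a.s.* This is the usual completeness of an exponential family [see Lehmann and Romano (2005), Theorem 4.3.1].

PROOF OF LEMMA 3.1. By (3.1), the power of $\psi$ minus the power of $\phi$ has the same sign as

$$F(\theta,\boldsymbol\eta)=E_0\{D\exp(\theta Y_1+\boldsymbol\eta'\mathbf Z)\}.\tag{A.1}$$

Since $|D|\le1$ and the parameter set is open, $F$ is smooth and may be differentiated under the expectation. By assumption, $F\ge0$ for $\theta\ne0$ and $F\le0$ for $\theta=0$. By continuity, each function $F(\cdot,\boldsymbol\eta)$ therefore attains the minimum value 0 at $\theta=0$. Its value and first two derivatives there satisfy

$$E_0(De^{\boldsymbol\eta'\mathbf Z})=0,\qquad E_0(DY_1e^{\boldsymbol\eta'\mathbf Z})=0,\qquad E_0(DY_1^2e^{\boldsymbol\eta'\mathbf Z})\ge0.$$

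Apply the uniqueness theorem to the first two relations, and put $\boldsymbol\eta=\mathbf 0$ in the third. □

PROOF OF LEMMA 3.2. Since $\mathbf c'\mathbf X=(\Sigma\mathbf c)'\mathbf Y$, the coefficient of $Y_1$ in a linear statistic is its covariance with $X_1$. Fix $\mathbf z$ and a set $A$ containing 1. By (2.2), $U_{A1}$ is a strictly increasing affine function of $y_1$, and every other $U_{Aj}$ is constant.

Let $h=\max_{j\in A\setminus\{1\}}|U_{Aj}|$, and let $k$ be the smallest index attaining this maximum (put $h=-\infty$ if $A=\{1\}$). Neither depends on $y_1$. Let $I_A$ be the set of $y_1$ for which MRD, started from $A$, accepts $H_1$. With $C=C_{M-|A|+1}$, one step of the procedure reads

$$I_A=\begin{cases}\{y_1:|U_{A1}|<C\},&h<C,\\[2pt] \{y_1:|U_{A1}|<h\}\cap I_{A\setminus\{k\}},&h\ge C.\end{cases}\tag{A.2}$$

Both sets in braces are bounded open intervals. By induction on $|A|$, so is $I_A$, where we count the empty set as $(a,a)$. Take $A=\{1,\dots,M\}$. □
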